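# The limits of independent row sampling in the finite element method for elliptic partial differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the finite element solution of a diffusion equation can be predicted from $c$ independently sampled elements out of $k$, when the coefficient is only known to lie between $1$ and $\kappa$. Optimising over all sampling distributions and estimators, we find that the error is a staircase. If $k^{1-1/m}\ll c\ll k^{1-1/(m+1)}$ for an integer $m\ge1$, the smallest worst-case relative error in the reduced inverse of the stiffness matrix tends to exactly $1/T_{m+1}\big(\frac{\kappa+1}{\kappa-1}\big)$, where $T_{m+1}$ is the Chebyshev polynomial. The limit is the same for every Lipschitz polygon or polyhedron, every quasi-uniform mesh sequence and every fixed set of loads. It also gives the optimal $L^2$ error of the solution, up to a factor independent of $m$. A chain of $m$ sketches attains the limit in $O(c)$ expected online operations. The lower bound comes from pairs of random laminates that have the same law at any $m$ points. The row-sampling method of Wu, Kamilis and Polydorides, with a suitable basis and multiplied by an explicit constant, turns out to be optimal for $1\ll c\ll\sqrt k$. No parameter-independent Galerkin basis of dimension $o(k)$ does better, even with exact assembly.

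## 1 Introduction

We study finite element method (FEM) solvers that inspect a random sample of the model's parameters. Such solvers are intended for applications where one elliptic problem has to be solved for a long sequence of coefficient fields, and a moderate error is acceptable. Their user chooses a sample budget, and so needs to know what accuracy a given budget can buy.

Wu, Kamilis and Polydorides [1] write the stiffness matrix as a Gram matrix, project it onto low eigenvectors of the Laplacian, and estimate the projected matrix from independently drawn rows. Lung et al. [2] analyse leverage score sampling for this scheme. Polydorides et al. [3] add Bernoulli sampling and control variates, and Niu et al. [4] correct the bias of an inverted row sketch for general matrices. These results control the distance between a sketched system and its unsketched counterpart. For the FEM, a further error separates the projected system from the original one, and sampling more rows does not reduce it. A fixed Galerkin space is known to perform poorly on rough coefficients [5]. This leaves open whether the fault lies with the projection or with the sample. The sublinear-time lower bounds of Andoni, Krauthgamer and Pogrow [6] do not decide the matter, as they count accesses to the right-hand side.

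Two other lines of work supply ideas that we use. In statistics, Kong and Valiant [7] estimate a quadratic form in an inverse covariance matrix from sublinearly many samples. They replace the inverse by a polynomial and estimate each monomial without bias, and our upper bound follows that plan. Lower bounds that combine moment matching with the rarity of multiple collisions appear in [8], and the link between moment matching and Chebyshev approximation is exploited in [9].

In the theory of composites, Milton [10, 11] bounds the effective conductivity in terms of finitely many coefficients of its expansion in the contrast, and shows that hierarchical microstructures attain such bounds. Media with equal expansion coefficients may still be easy to tell apart from point samples. A sampling lower bound needs equality of the correlation functions themselves. Distinct media with equal two-point functions are constructed in [12, 13], and [13] computes the resulting differences in conductivity. We need agreement to every prescribed order, together with the largest possible difference.

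Our main result, Theorem 5.1, is that on a mesh of $k$ elements the optimal relative error tends to

$$
\varepsilon_{m+1}\quad\text{when}\quad k^{1-\frac1m}\ll c\ll k^{1-\frac1{m+1}},\qquad\text{where}\quad \varepsilon_t:=1\Big/T_t\Big(\frac{\kappa+1}{\kappa-1}\Big). \tag{1}
$$

In this range, a uniform sample contains many clusters of $m$ nearby elements but is unlikely to contain a cluster of $m+1$. Thus increasing $c$ from $\log k$ to $k^{0.49}$ gains nothing in the limit, and the error drops at $k^{1/2},k^{2/3},k^{3/4},\dots$. To our knowledge this optimal error has not been determined before.

Section 2 formulates the problem. Section 3 gives the algorithm and Section 4 constructs the hard parameter vectors. Section 5 combines the two and examines the projected equations of [1], and Section 6 works out an example. Two regularity lemmas are proved in the appendix.

## 2 Finite element method preliminaries

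Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polygonal or polyhedral Lipschitz domain, and consider

$$
-\nabla\cdot p\nabla u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega ,
$$

with $f\in L^2(\Omega)$. Take a sequence of conforming, shape-regular, quasi-uniform simplicial meshes $\{\Omega_1,\dots,\Omega_k\}$ with largest diameter $h\to0$, so that $k\asymp h^{-d}$. Let $V_h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$.

Fix $\kappa>1$. A vector $p\in[1,\kappa]^k$ defines a piecewise constant coefficient, and the FEM solution $u(p)\in V_h$ satisfies

$$
\int_\Omega p\nabla u(p)\cdot\nabla\varphi=\int_\Omega f\varphi\qquad\text{for all }\varphi\in V_h. \tag{2}
$$

We write $u_0\in H^1_0(\Omega)$ for the solution of $-\Delta u_0=f$. Thus $u(\mathbf 1)\to u_0$ in $H^1_0(\Omega)$.

### 2.1 Notation

Limits are taken along the mesh sequence, and $a\ll b$ means $a/b\to0$. Constants $C$ never depend on $h$, $c$ or $p$, but may depend on the other fixed data. The symbol $\|\cdot\|$ denotes the Euclidean or $L^2$ norm, $\|\cdot\|_r$ the $\ell^r$ norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the positive semidefinite order. Functions in $V_h$ are identified with their nodal vectors, and $\mathcal I_h$ is nodal interpolation. The Dirichlet eigenvalues of $-\Delta$ are $\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\psi_i$.

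### 2.2 The stiffness matrix

We *represent* a piecewise constant vector field $\Phi$ by the vector $(|\Omega_\ell|^{1/2}\Phi|_{\Omega_\ell})_\ell\in\mathbb R^{kd}$, which has the same norm. Let $Y_0$ be the matrix for which $Y_0v$ represents $\nabla v$. The stiffness matrix is

$$
A(p)=Y_0^TPY_0,\qquad P=\operatorname{diag}(p)\otimes I_d .
$$

Since $Y_0$ depends only on the mesh, a sampled row of $P^{1/2}Y_0$ carries no information beyond its index and one entry of $p$. Let $\Gamma=Y_0A(\mathbf 1)^{-1}Y_0^T$ be the orthogonal projection onto the range of $Y_0$. Its diagonal holds the leverage scores of $Y_0$, and our algorithm will also use its off-diagonal entries.

### 2.3 Dimensionality reduction

Fix linearly independent loads $f_1,\dots,f_\rho\in L^2(\Omega)$, with FEM solutions $u_j(p)$, and collect their load vectors as the columns of $B$. The *reduced inverse* is

$$
H(p)=B^TA(p)^{-1}B,\qquad H_{ij}(p)=\int_\Omega f_i\,u_j(p).
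$$

For $\rho=1$ this is the energy of the solution. For $f_i=\psi_i$, it maps a load in the span of the first $\rho$ modes to the projection of the FEM solution onto that span. This projection is what the scheme of [1] sets out to approximate.

**Definition 2.1.** A *sampling method with budget $c$* consists of a probability distribution $\xi$ on the elements and a possibly randomised estimator. Both may depend on the mesh, the loads and $\kappa$. Indices $\ell_1,\dots,\ell_c$ are drawn independently from $\xi$, and the estimator receives the pairs $(\ell_i,p_{\ell_i})$.

Let $\mathcal E_H(c)$ be the infimum of those $\varepsilon$ for which some method returns, for every $p\in[1,\kappa]^k$ and with probability at least $2/3$, a symmetric matrix $\hat H$ with

$$
(1-\varepsilon)H(p)\preceq\hat H\preceq(1+\varepsilon)H(p). \tag{3}
$$

For a fixed $f\ne0$, define $\mathcal E_u(c)$ in the same way, requiring a function $\hat u$ with $\|\hat u-u(p)\|\le\varepsilon\|u(p)\|$.

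The parameter-dependent distributions of [1] are treated in Remark 5.2. Now put $\Psi=A(\mathbf 1)^{-1}B$ and $U=Y_0\Psi$, and let $M$ be the restriction of $\Gamma P$ to the range of $\Gamma$. This operator is symmetric, with spectrum in $[1,\kappa]$. As $B=Y_0^TU$, the equations (2) read $\Gamma PY_0u_j(p)=U_{*j}$. Hence

$$
Y_0u_j(p)=M^{-1}U_{*j},\qquad H(p)=U^TM^{-1}U. \tag{4}
$$

The matrix $U^TU=H(\mathbf 1)$ converges to the Gram matrix of the loads in $H^{-1}(\Omega)$. For small $h$, the eigenvalues of $H(p)$ therefore lie in a fixed compact subset of $(0,\infty)$.

## 3 Simulating the reduced inverse

### 3.1 A polynomial surrogate

Fix $m\ge1$, and define the polynomial $q(\lambda)=\sum_{j=0}^m\gamma_j(\lambda-1)^j$ by

$$
1-\lambda q(\lambda)=\varepsilon_{m+1}\,T_{m+1}\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big).
$$

This is the polynomial of the classical Chebyshev iteration. It satisfies $|1-\lambda q(\lambda)|\le\varepsilon_{m+1}$ on $[1,\kappa]$. By (4), the matrix $H_m(p):=U^Tq(M)U$ obeys

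$$
(1-\varepsilon_{m+1})H(p)\preceq H_m(p)\preceq(1+\varepsilon_{m+1})H(p). \tag{5}
$$

To keep boundary singularities out of the variance, we discard a thin strip. For $\delta>0$, let $p^\delta$ agree with $p$ on the elements at distance at least $\delta$ from $\partial\Omega$, and equal $1$ elsewhere. Let $I_\delta$ be the diagonal projection onto the rows of those interior elements.

**Lemma 3.1.** *For every $f\in L^2(\Omega)$,*
$$\lim_{\delta\to0}\ \limsup_{h\to0}\ \sup_p\|\nabla(u(p)-u(p^\delta))\|=0 .$$

**Lemma 3.2.** *Fix $\delta>0$ and $2\le r<\infty$. For small $h$ we have $\|I_\delta\Gamma g\|_r\le C\|g\|_r$ for all $g\in\mathbb R^{kd}$. Moreover, each column of $I_\delta U$ has $\ell^4$ norm at most $Ck^{-1/4}$.*

Write $Q=I_\delta(P-I)$, $\Gamma_\delta=I_\delta\Gamma I_\delta$ and $U_\delta=I_\delta U$. Expanding $q$ gives

$$
H_m(p^\delta)=\gamma_0U^TU+\sum_{j=1}^m\gamma_j\,U_\delta^TQ(\Gamma_\delta Q)^{j-1}U_\delta . \tag{6}
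$$

### 3.2 Sketching the surrogate

Each factor $Q$ in (6) receives its own sketch. Let $S_1,\dots,S_m$ be independent sampling matrices, each drawing $\lfloor c/m\rfloor$ rows uniformly with replacement. Thus $S_jS_j^T$ is diagonal, and its entry at row $x$ is $s:=kd/\lfloor c/m\rfloor$ times the number of draws of $x$. A uniform row is a uniform element together with a uniform coordinate, so this conforms to Definition 2.1.

To save arithmetic we also sparsify $\Gamma_\delta$ entrywise, in the manner of [14]. Let $L$ be the larger of $1$ and the greatest $\ell^1$ norm of a row of $\Gamma_\delta$. Keep each entry independently with probability $\min\{1,L|(\Gamma_\delta)_{xy}|\}$, and divide each kept entry by that probability. Let $\hat\Gamma_2,\dots,\hat\Gamma_m$ be independent copies of the result, also independent of the $S_j$.

> **Algorithm 1** (chained row sampling)
>
> 1. **Offline:** compute $U$ and $U^TU$, and draw the $S_j$. Of $\hat\Gamma_j$, store the entries whose row is drawn by $S_j$ and whose column is drawn by $S_{j-1}$.
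> 2. **Input:** the values of $p$ on the sampled elements.
> 3. Set $F_1=QS_1S_1^TU_\delta$, and $F_j=QS_jS_j^T\hat\Gamma_jF_{j-1}$ for $j=2,\dots,m$.
> 4. **Output:** the symmetric part $\hat H$ of $\gamma_0U^TU+\sum_{j=1}^m\gamma_jU_\delta^TF_j$.

**Proposition 3.3.** *Let $m\le c\le k^{1-1/(m+1)}$. For small $h$ and every $p$,*

$$
\mathbb E\|\hat H-H_m(p^\delta)\|_F^2\le C\,\frac{k^{m-1}}{c^m}.
$$

*The expected number of online operations is $O(c)$. The loads need not be linearly independent.*

*Proof.* By independence, $\mathbb EF_j=Q(\Gamma_\delta Q)^{j-1}U_\delta$, so $\hat H$ is unbiased for (6). For a random vector $y$, define

$$
\nu(y)=\sup_{\|g\|_4\le1}\operatorname{Var}(g^Ty),\qquad \mu(y)=\big\|(\mathbb E y_x^2)_x\big\|_2 .
$$

If $\|g\|_4\le1$, averaging over sign changes of the entries of $g$ gives $\sum_xg_x^2\operatorname{Var}y_x\le\nu(y)$. Taking the supremum over $g$ shows that $\|(\operatorname{Var}y_x)_x\|_2\le\nu(y)$. Hence

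$$
\mu(y)\le\|\mathbb Ey\|_4^2+\nu(y). \tag{7}
$$

Let $y$ be independent of the sketch $S$ or $\hat\Gamma$ applied to it. Then

$$
\operatorname{Var}(g^TSS^Ty\mid y)\le s\sum_xg_x^2y_x^2,\qquad
\operatorname{Var}(g^T\hat\Gamma y\mid y)\le\sum_{x,x'}g_x^2\,\frac{|(\Gamma_\delta)_{xx'}|}{L}\,y_{x'}^2 .
$$

The matrix $(|(\Gamma_\delta)_{xx'}|/L)$ has row and column sums at most $1$, so its spectral norm is at most $1$. The law of total variance, the Cauchy–Schwarz inequality and Lemma 3.2 with $r=4$ now give

$$
\nu(SS^Ty)\le\nu(y)+s\mu(y),\qquad \nu(\hat\Gamma y)\le C\nu(y)+\mu(y),\qquad \nu(Qy)\le\kappa^2\nu(y). \tag{8}
$$

By Lemma 3.2, every column $y$ arising in step 3 has $\|\mathbb Ey\|_4^2\le Ck^{-1/2}$. Since $s\ge1$, induction with (7) and (8) shows that each column of $F_j$ has $\nu\le Cs^jk^{-1/2}$. Pairing with a column of $U_\delta$ contributes another factor $Ck^{-1/2}$. Each entry of $U_\delta^TF_j$ thus has variance at most $Cs^m/k\le Ck^{m-1}/c^m$.

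For the cost, apply Lemma 3.2 to vectors of signs. This gives $L\le C_rk^{1/r}$ for every $r$, while $s\ge k^{1/(m+1)}$. The expected number of stored nonzero entries of $\hat\Gamma_j$ is therefore at most $s^{-2}kdL^2\le cL^2/s=o(c)$. The remaining work is $O(c\rho^2)$, and $\rho$ is fixed. ∎

## 4 Parameter vectors that sampling cannot separate

Define $\alpha>0$ by $\tanh\alpha=\kappa^{-1/2}$, and for $t\ge1$ set

$$
a_t^-=\sqrt\kappa\tanh(t\alpha),\qquad a_t^+=\sqrt\kappa\coth(t\alpha).
$$

These numbers lie in $[1,\kappa]$, with $a_1^-=1$ and $a_1^+=\kappa$. Since $\cosh2\alpha=(\kappa+1)/(\kappa-1)$,

$$
\frac{a_t^+-a_t^-}{a_t^++a_t^-}=\frac1{\cosh 2t\alpha}=\varepsilon_t . \tag{9}
$$

We shall construct two random media that conduct like the constants $a_t^-$ and $a_t^+$, yet have the same law at any $t-1$ points.

### 4.1 Simple case: uniform applied field

Let $\square=[0,1)^d$. A *medium* is a function $\pi:\square\to\{1,\kappa\}$ that is constant on the half-open cubes of a uniform grid.

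**Definition 4.1.** A medium $\pi$ *has conductivity $a$ up to $\eta$* if there are $v\in C_c^\infty((0,1)^d)$ and $\sigma\in L^2(\square;\mathbb R^d)$ such that $\int_\square\sigma\cdot\nabla\varphi=0$ for all $\varphi\in H^1((0,1)^d)$, and

$$
\|\pi(e_1+\nabla v)-(ae_1+\sigma)\|\le\eta .
$$

The next lemma is a quantitative form of the classical series and parallel laws.

**Lemma 4.2.** *Cut $\square$ into $(2J)^d$ equal cubes, grouped into $2J$ layers perpendicular to $e_i$. Fill the cubes of the odd layers with rescaled media of conductivity $a'$, and those of the even layers with rescaled media of conductivity $a''$, all up to $\eta$, where $a',a''\in[1,\kappa]$. The media may differ from cube to cube. Up to $2\eta+CJ^{-1/2}$, the result has conductivity*

$$
a=\frac{2a'a''}{a'+a''}\quad\text{if }i=1,\qquad a=\frac{a'+a''}2\quad\text{if }i=2 .
$$

*Proof.* Let $\bar a(x_i)$ equal $a'$ on the odd layers and $a''$ on the even ones. Take a cut-off $\chi\in C_c^\infty((0,1)^d)$ that equals $1$ at distance more than $1/J$ from $\partial\square$ and has $|\nabla\chi|\le CJ$.

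- If $i=1$, put $\beta=a/\bar a$, $\phi=\int_0^{x_1}(\beta-1)$, $v_0=\chi\phi$ and $\sigma_0=0$.
- If $i=2$, put $\beta=1$, $\phi=\int_0^{x_2}(\bar a-a)$, $v_0=0$ and $\sigma_0=\partial_2(\chi\phi)e_1-\partial_1(\chi\phi)e_2$.

In each case the integrand has period $1/J$ and mean zero, so $|\phi|\le C/J$. The field $\sigma_0$ is orthogonal to all gradients. The identities

$$
e_1+\nabla v_0=\beta e_1,\qquad ae_1+\sigma_0=\beta\bar ae_1
$$

hold outside a set of measure $O(1/J)$, on which both sides are bounded.

In each small cube $\beta$ is a constant in $(0,2]$. Add there to $(v_0,\sigma_0)$ the pair $(v,\sigma)$ of that cube's medium, rescaled so as to preserve $\nabla v$ and $\sigma$, and multiplied by $\beta$. The residual in Definition 4.1 is then at most $2\eta+CJ^{-1/2}$. Finally, mollifying $v_0$ changes it by an arbitrarily small amount. ∎

**Proposition 4.3.** *For every $t\ge1$ and $\eta>0$ there are random media $\mathcal M_t^-$ and $\mathcal M_t^+$, each with finitely many realisations, such that:*

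1. *every realisation of $\mathcal M_t^\theta$ has conductivity $a_t^\theta$ up to $\eta$;*
2. *the values of $\mathcal M_t^-$ and of $\mathcal M_t^+$ at any $t-1$ points have the same joint law.*

*For $t=2$, the value at each point is uniform on $\{1,\kappa\}$.*

*Proof.* Fix a large $J$, and let $\mathcal M_1^\theta$ be the constant $a_1^\theta$.

To build $\mathcal M_{t+1}^\theta$, cut $\square$ into $(2J)^d$ cubes and give them a colour $\tau=\pm$ that alternates in the direction $e_2$. Cut each of these into $(2J)^d$ smaller cubes, called *inner* and *pure* alternately in the direction $e_1$. Draw one fair sign $z$. Within a cube of colour $\tau$:

- fill the inner cubes with copies of $\mathcal M_t^{\tau z}$;
- fill the pure cubes with the constant $a_1^{\theta\tau z}$.

All copies are independent given $z$.

Apply Lemma 4.2 first with $i=1$ and then with $i=2$. For either value of $z$, the resulting conductivity is

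$$
\sum_{\tau=\pm}\frac{a_t^\tau\,a_1^{\theta\tau}}{a_t^\tau+a_1^{\theta\tau}} .
$$

With $x=\tanh t\alpha$ and $y=\tanh\alpha$, this equals $\sqrt\kappa\,\frac{1+xy}{x+y}$ for $\theta=+$, and $\sqrt\kappa\,\frac{x+y}{1+xy}$ for $\theta=-$. By the addition formula for $\tanh$, it is $a_{t+1}^\theta$. The error accumulated at level $t$ is at most $C_tJ^{-1/2}$, which proves (1).

We prove (2) by induction, the case $t=1$ being empty. Take $t$ points in $\mathcal M_{t+1}^\theta$. If none lies in a pure cube, the rule generating their values does not involve $\theta$. Otherwise at most $t-1$ lie in inner cubes. By the induction hypothesis and the independence of the copies, the joint law of these inner values given $z$ depends on neither $z$ nor $\theta$. The remaining values are a fixed function of $\theta z$. This is a fair sign independent of the inner values, so the full joint law does not depend on $\theta$.

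For $t=2$, each value is $a_1^{\tau z}$ or $a_1^{\theta\tau z}$, which gives the last assertion. ∎

### 4.2 General case: arbitrary domain, mesh and load

We now tile $\Omega$ with these media, turning the axis $e_1$ to follow $\nabla u_0$. Only the conductivity along that axis then matters, and the solution is close to a multiple of $u_0$.

**Proposition 4.4.** *Fix $f\ne0$, $t\ge2$ and $\zeta>0$. There is $\beta>0$ such that, for small $h$, there are disjoint sets of elements $E_1,\dots,E_N$ with $N\asymp k$, and laws $\mathcal L_j^\pm$ on $\{1,\kappa\}^{E_j}$, with the following properties.*

1. *The laws $\mathcal L_j^-$ and $\mathcal L_j^+$ have the same marginal on any set of at most $t-1$ elements. For $t=2$, the one-element marginals are uniform.*
2. *If $p\in[1,\kappa]^k$ and $p|_{E_j}$ lies in the support of $\mathcal L_j^\theta$ for all but at most $\beta N$ indices $j$, then $\|u(p)-u_0/a_t^\theta\|\le\zeta$.*

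*Proof.* Let $\eta\in(0,1)$ and take the media of Proposition 4.3. Choose finitely many disjoint cubes $O_i\subset\Omega$ and a field $\Xi$, constant on each $O_i$ and zero elsewhere, with $\|\Xi-\nabla u_0\|\le\eta$. Write $\Xi=|\Xi|R_ie_1$ on $O_i$, where $R_i$ is a rotation.

Let $K$ be a large constant. The *cells* are the cubes $x_j+KhR_i\square$, with $x_j\in KhR_i\mathbb Z^d$, that are contained in $O_i$. There are $N\asymp k$ of them, and they cover $\bigcup_iO_i$ up to measure $o(1)$. Let $E_j$ consist of the elements whose barycentres lie in the $j$th cell. Transplant $\mathcal M_t^\theta$ to that cell, and let $\mathcal L_j^\theta$ be the law of its values at those barycentres. Property (1) follows from Proposition 4.3.

Let $p$ be as in (2), and put $a=a_t^\theta$. Call a cell *active* if $p|_{E_j}$ lies in the support of $\mathcal L^\theta_j$. For each active cell choose a realisation that produces $p|_{E_j}$, with its pair $(v,\sigma)$. On that cell define

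$$
W(x)=Kh\,|\Xi|\,v(y),\qquad \Sigma(x)=|\Xi|\,R_i\sigma(y),\qquad y=R_i^T(x-x_j)/(Kh),
$$

and extend $W$ and $\Sigma$ by zero. Then $W\in C_c^\infty(\Omega)$, and $\Sigma$ is orthogonal to all gradients.

In the rest of the proof, $C$ is independent of $\eta,K,\beta$, and $C_\eta$ is independent of $K,\beta$. As there are finitely many realisations,

$$
|W|\le C_\eta Kh,\qquad |\nabla W|\le C_\eta,\qquad |\nabla^2W|\le \frac{C_\eta}{Kh},\qquad |\nabla(W-\mathcal I_hW)|\le \frac{C_\eta}{K} .
$$

In an active cell, $p$ equals the chosen realisation except within distance $h$ of the faces of its grid. These exceptions have total measure at most $C_\eta/K$. The part of $\bigcup_iO_i$ outside the active cells has measure at most $\beta|\Omega|+o(1)$. Definition 4.1 therefore gives

$$
\|p(\Xi+\nabla W)-(a\Xi+\Sigma)\|\le C\eta+C_\eta(K^{-1/2}+\beta^{1/2})+o(1). \tag{10}
$$

Set $w=(u(\mathbf 1)+\mathcal I_hW)/a\in V_h$ and $\Phi=\nabla u_0+\Sigma/a$. Both $\nabla u(\mathbf 1)$ and $\nabla u_0$ are within $\eta+o(1)$ of $\Xi$, so $\|p\nabla w-\Phi\|$ obeys a bound of the form (10). For $\varphi\in V_h$ we have $\int\Phi\cdot\nabla\varphi=\int f\varphi$, and hence

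$$
\int_\Omega p\nabla(u(p)-w)\cdot\nabla\varphi=\int_\Omega(\Phi-p\nabla w)\cdot\nabla\varphi .
$$

Taking $\varphi=u(p)-w$ gives $\|\nabla(u(p)-w)\|\le\|p\nabla w-\Phi\|$. Moreover $w\to u_0/a$ in $L^2$, uniformly in $p$. By the Poincaré inequality, $\|u(p)-u_0/a\|$ also obeys a bound of the form (10). It remains to choose $\eta$ small, and then $K$ large and $\beta$ small. ∎

## 5 Error analysis

### 5.1 The optimal error

**Theorem 5.1.** *Let $m\ge1$, and put $C_f=\|f\|/(\lambda_1^{1/2}\|\nabla u_0\|)$.*

*(a) If $c\gg k^{1-1/m}$, then $\limsup\mathcal E_H(c)\le\varepsilon_{m+1}$ and $\limsup\mathcal E_u(c)\le C_f\sqrt\kappa\,\varepsilon_{m+1}$.*

*(b) If $c\ll k^{1-1/(m+1)}$, then $\liminf\mathcal E_H(c)\ge\varepsilon_{m+1}$ and $\liminf\mathcal E_u(c)\ge\varepsilon_{m+1}$. This holds even if $p$ is known to take only the values $1$ and $\kappa$.*

*In particular, if $k^{1-1/m}\ll c\ll k^{1-1/(m+1)}$, then*

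$$
\lim_{h\to0}\mathcal E_H(c)=1\Big/T_{m+1}\Big(\frac{\kappa+1}{\kappa-1}\Big).
$$

*Each of $\mathcal E_H(c)$ and $\mathcal E_u(c)$ tends to zero if and only if $c\ge k^{1-o(1)}$.*

*Proof.* (a) By discarding samples we may assume $c\le k^{1-1/(m+1)}$. By Proposition 3.3, $\hat H-H_m(p^\delta)\to0$ in probability, uniformly in $p$. By Lemma 3.1, a small choice of $\delta$ makes $H(p^\delta)-H(p)$ uniformly small. The eigenvalues of $H(p)$ are bounded below, so (5) gives (3) for any $\varepsilon>\varepsilon_{m+1}$, with probability tending to one.

For $\mathcal E_u$, run Algorithm 1 with the loads $f,\psi_1,\dots,\psi_i$. Put $u=u(p^\delta)$, and define $\tilde u\in V_h$ by $Y_0\tilde u=q(M)U_{*1}$, where $M$ is formed from $p^\delta$. By (4),

$$\|\nabla(\tilde u-u)\|\le\varepsilon_{m+1}\|\nabla u\|.$$

The first column of $H_m(p^\delta)$ contains the numbers $\int\psi_j\tilde u$. The algorithm thus yields, up to $o(1)$ in probability, the projection $\Pi\tilde u$ onto the span of $\psi_1,\dots,\psi_i$. We have

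$$
\|\Pi\tilde u-u\|\le\|\tilde u-u\|+\|u-\Pi u\|\le\big(\lambda_1^{-1/2}\varepsilon_{m+1}+\lambda_{i+1}^{-1/2}\big)\|\nabla u\| .
$$

The energy $e=\int fu$ satisfies $\|\nabla u\|^2\le e\le\|f\|\|u\|$ and $e\ge\|\nabla u(\mathbf 1)\|^2/\kappa$. Hence $\|u\|$ is bounded below, and

$$\frac{\|\nabla u\|}{\|u\|}\le\frac{\|f\|}{\sqrt e}\le\frac{\sqrt\kappa\,\|f\|}{\|\nabla u_0\|}+o(1).$$

Taking $i$ large and $\delta$ small completes the proof of (a).

(b) Put $t=m+1$, and suppose that along a subsequence some method has error $\varepsilon<\varepsilon_t$. Apply Proposition 4.4, with $f=f_1$ in the case of $\mathcal E_H$. Call a block $E_j$ *light* if $\xi(E_j)\le1/(\beta N)$. All but at most $\beta N$ blocks are light. Under hypothesis $\theta$, draw $p$ independently from $\mathcal L_j^\theta$ on the light blocks, and set $p=1$ elsewhere.

The sampled indices are independent of $p$. If no light block is hit $t$ times, the observed values have the same conditional law under both hypotheses. The total variation distance between the two laws of the data is therefore at most

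$$
N\Big(\frac c{\beta N}\Big)^t\le C\,\frac{c^{m+1}}{k^m}\longrightarrow0. \tag{11}
$$

Under hypothesis $\theta$, however, $u(p)$ is always within $\zeta$ of $u_0/a_t^\theta$. Likewise $H_{11}(p)$ is within $\zeta\|f\|$ of $\|\nabla u_0\|^2/a_t^\theta$. By (9),

$$
\frac{1+\varepsilon}{a_t^+}<\frac{1-\varepsilon}{a_t^-}.
$$

For small $\zeta$, comparing $\hat H_{11}$ or $\|\hat u\|$ with a fixed threshold thus identifies $\theta$ with probability at least $2/3$ under each hypothesis. This requires total variation distance at least $1/3$, contradicting (11).

The last assertion follows by applying (a) for every $m$, and (b) along subsequences. ∎

**Remark 5.2.** The lower bound covers the sampling rules of [1] and [3].

In [1], the probabilities are proportional to $\xi_\ell p_\ell^{\,r}$, with $\xi$ fixed and $r\in\{\frac12,1\}$. To simulate such a draw, sample from $\xi$ and accept with probability $(p_\ell/\kappa)^r$. As $c\to\infty$, a total of $\lceil2\kappa c\rceil$ proposals suffices with probability tending to one, so the total variation distance still tends to zero. The normalising constant enters the sketch only as a scalar factor. Its reciprocal is recovered, up to $1+o(1)$, by averaging $p_\ell^{-r}$ over the sample.

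For Bernoulli sampling with inclusion probabilities at most $c\xi_\ell$, the bound (11) holds unchanged.

**Remark 5.3.** The matrix $H_m(p)$ is a polynomial of degree $m$ in $p$. If two random vectors $p,p'$ have the same marginals on every $m$ elements, (5) therefore gives

$$\mathbb EH(p)\preceq\frac{1+\varepsilon_{m+1}}{1-\varepsilon_{m+1}}\,\mathbb EH(p').$$

By Proposition 4.4 and (9), this factor cannot be improved. It is exactly the worst-case ambiguity left by knowledge of all correlation functions up to order $m$.

### 5.2 The projected equations

The method of [1] replaces $A(p)^{-1}$ by $\Psi\hat G^{-1}\Psi^T$. Here $\hat G$ is the unbiased sketch of $G=\Psi^TA(p)\Psi=X^TX$ obtained by drawing $c$ rows of $X=P^{1/2}Y_0\Psi$ with probabilities proportional to their squared norms. For $f_i=\psi_i$, our basis $\Psi=A(\mathbf 1)^{-1}B$ spans the Ritz approximations of the low Laplacian modes. It is the counterpart of the eigenvector basis used in [1, 2].

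**Theorem 5.4.** *(a) Let $\Psi=A(\mathbf 1)^{-1}B$ and $c\to\infty$. For every $\varepsilon>\varepsilon_2$, the matrix*

$$\hat H=(1+\varepsilon_2)\,B^T\Psi\hat G^{-1}\Psi^TB$$

*satisfies (3) with probability tending to one, uniformly in $p$. It is therefore asymptotically optimal for $1\ll c\ll\sqrt k$.*

*(b) Let $b$ be the load vector of $f\ne0$. For any parameter-independent bases $\Psi$ with $\rho_h\ll k$ columns, and any parameter-independent scalars $s_h$,*

$$
\liminf_{h\to0}\ \sup_p\left|\frac{s_h\,b^T\Psi G^{-1}\Psi^Tb}{b^TA(p)^{-1}b}-1\right|\ge\varepsilon_2 .
$$

*Proof.* (a) The matrix Kantorovich inequality [15] states that, if $V^TV=I$ and $M$ is symmetric with spectrum in $[1,\kappa]$, then

$$
(V^TMV)^{-1}\preceq V^TM^{-1}V\preceq\frac{(\kappa+1)^2}{4\kappa}(V^TMV)^{-1}.
$$

The constant equals $(1+\varepsilon_2)/(1-\varepsilon_2)$. Take $V=U(U^TU)^{-1/2}$, and note that $G=U^TMU$ and $\Psi^TB=U^TU$. This gives (3) with $\varepsilon=\varepsilon_2$ when $\hat G$ is replaced by $G$.

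The sketch is an average of $c$ independent matrices with mean $G$ and Frobenius norm $\|X\|_F^2$. Thus $\mathbb E\|\hat G-G\|_F^2\le\|X\|_F^4/c\le C/c$. As $G\succeq U^TU$ is uniformly positive definite, (a) follows.

(b) Change basis so that $V=Y_0\Psi$ has orthonormal columns; then $G\succeq I$. We may assume $z=\Psi^Tb\ne0$, since otherwise the error is $1$. Apply Proposition 4.4 with $t=2$, and let $V_j$ consist of the rows of $V$ belonging to $E_j$.

Since $\sum_j\|V_j\|_F^2\le\rho_h$, all but at most $\beta N$ blocks have $\|V_j\|_F^2\le\rho_h/(\beta N)$. Draw $p$ independently from $\mathcal L_j^\theta$ on those blocks, and set it to $\bar p=(1+\kappa)/2$ elsewhere. Then $\mathbb EG=\bar pI$, and summing over the random blocks gives

$$
\mathbb E\|(G-\bar pI)z\|^2\le\kappa^2\sum_j\|V_j\|_F^2\|V_jz\|^2\le\frac{\kappa^2\rho_h}{\beta N}\|z\|^2=o(\|z\|^2).
$$

We have $G^{-1}z-z/\bar p=-G^{-1}(G-\bar pI)z/\bar p$. For each $\theta$, some realisation therefore satisfies $z^TG^{-1}z=(1+o(1))\|z\|^2/\bar p$. The two projected energies have ratio $1+o(1)$, whereas the true energies have ratio $a_2^+/a_2^-+O(\zeta)$. Letting $\zeta\to0$ and using (9) proves (b). ∎

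## 6 A numerical example

For $\kappa=9$ we have $e^{2\alpha}=2$, so $a_t^\pm=3(2^t\pm1)/(2^t\mp1)$. The table lists the exact limits given by Theorem 5.1; no simulation is involved.

| $m$ | budget | conductivities that cannot be separated | $\lim\mathcal E_H$ |
|---|---|---|---|
| 1 | $1\ll c\ll k^{1/2}$ | $9/5$ and $5$ | $8/17\approx0.471$ |
| 2 | $k^{1/2}\ll c\ll k^{2/3}$ | $7/3$ and $27/7$ | $16/65\approx0.246$ |
| 3 | $k^{2/3}\ll c\ll k^{3/4}$ | $45/17$ and $17/5$ | $32/257\approx0.125$ |
| 4 | $k^{3/4}\ll c\ll k^{4/5}$ | $31/11$ and $99/31$ | $64/1025\approx0.062$ |

Even at this modest contrast, no method with $c\ll k^{3/4}$ can guarantee an error of 10%, while Algorithm 1 can do so with $c\gg k^{3/4}$. By Theorem 5.4, the worst-case error of the rescaled projected equations stays at 47%, however many rows are drawn.

## 7 Conclusions

We have found the limiting worst-case accuracy of FEM solvers based on independent samples of the coefficient. Below $\sqrt k$ samples, the sample itself is the obstacle, and a rescaled projected sketch is optimal. Above $\sqrt k$, the projection becomes the obstacle. Chained sketches then recover the information carried by nearby samples, and they are optimal on every further step of the staircase.

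The results are asymptotic in the mesh size. We have not tracked how the constants grow with $m$ and $\kappa$, nor determined the error at the thresholds $c\asymp k^{1-1/m}$. The lower bounds use coefficients that oscillate near the mesh scale, so they do not restrict what is possible for smooth fields. They also do not apply to designs that deliberately sample neighbouring elements.

## Appendix

*Proof of Lemma 3.1.* Let $u=u(p)$, so that $\|\nabla u\|\le C$. Write $D_\delta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\delta\}$ and $e(\delta)=\int_{D_\delta}|\nabla u|^2$. In this proof, constants do not depend on $\delta$.

Suppose $h\le\delta$. Then $p=p^\delta$ outside $D_{2\delta}$, and subtracting the two equations (2) gives

$$\|\nabla(u-u(p^\delta))\|\le\kappa\,e(2\delta)^{1/2}.$$

It remains to bound $e$. Choose $0\le\chi\le1$ equal to $1$ on $D_{2\delta}$ and to $0$ outside $D_{3\delta}$, with $|\nabla\chi|\le1/\delta$. The function $\varphi=\mathcal I_h(\chi u)\in V_h$ equals $u$ on $D_\delta$ and vanishes outside $D_{4\delta}$. On an element $T$, subtracting a constant from $\chi$ and using the inverse inequality gives

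$$
\|\varphi\|_{L^2(T)}\le C\|u\|_{L^2(T)},\qquad \|\nabla\varphi\|_{L^2(T)}\le\|\nabla u\|_{L^2(T)}+C\delta^{-1}\|u\|_{L^2(T)} .
$$

Hardy's inequality on a Lipschitz domain, $\|u/\operatorname{dist}(\cdot,\partial\Omega)\|\le C\|\nabla u\|$, gives $\|u\|_{L^2(D_{4\delta})}\le C\delta$. Hence $\|\varphi\|\le C\delta$ and $\|\nabla\varphi\|\le C$. Testing (2) with $\varphi$ yields

$$
e(\delta)\le C\delta+C\big(e(4\delta)-e(\delta)\big)^{1/2}.
$$

Let $i\ge1$. Among the values $\delta=4^{-j}$ with $i<j\le2i$, one has $e(4\delta)-e(\delta)\le C/i$. Since $e$ is increasing, $e(4^{-2i})\le Ci^{-1/2}$ whenever $h\le4^{-2i}$, uniformly in $p$. ∎

*Proof of Lemma 3.2.* Let $R_h:H_0^1(\Omega)\to V_h$ be the Ritz projection for the Laplacian. Choose open sets $\Omega'\Subset\Omega''\Subset\Omega$, with $\Omega'$ containing all points at distance at least $\delta$ from $\partial\Omega$. We use the interior gradient estimate of Schatz and Wahlbin [16] in the following form. On quasi-uniform meshes, for small $h$ and $v\in H^1_0(\Omega)\cap W^{1,\infty}(\Omega'')$,

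$$
\|\nabla R_hv\|_{L^\infty(\Omega')}\le C\big(\|v\|_{W^{1,\infty}(\Omega'')}+\|v-R_hv\|_{L^2(\Omega'')}\big). \tag{12}
$$

The last term is at most $C\|\nabla v\|$.

Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega''$. The map $\phi\mapsto\nabla R_h(\chi\phi)|_{\Omega'}$ is bounded from $H^1(\mathbb R^d)$ to $L^2(\Omega')$. By (12) it is also bounded from $W^{1,\infty}(\mathbb R^d)$ to $L^\infty(\Omega')$, and both bounds are uniform in $h$. For $2<r<\infty$, the real interpolation identity $(W^{1,2},W^{1,\infty})_{1-2/r,r}=W^{1,r}$ of [17] makes it uniformly bounded from $W^{1,r}(\mathbb R^d)$ to $L^r(\Omega')$.

Let $g$ represent the field $\Phi$, and let $v\in H_0^1(\Omega)$ solve $\Delta v=\nabla\cdot\Phi$. Then $\Gamma g$ represents $\nabla R_hv$. The energy bound and the interior Calderón–Zygmund estimate give $\|\chi v\|_{W^{1,r}}\le C\|\Phi\|_{L^r}$. Split

$$v=\chi(\chi v)+(1-\chi^2)v.$$

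The preceding paragraph applies to the first term. The second vanishes on $\Omega''$, so (12) applies to it. Together they give $\|\nabla R_hv\|_{L^r(\Omega')}\le C\|\Phi\|_{L^r}$. By quasi-uniformity, $\|g\|_r\asymp k^{1/r-1/2}\|\Phi\|_{L^r}$ for every piecewise constant field, and the first assertion follows.

Finally, write $f_j=-\nabla\cdot\Phi_j$, where $\Phi_j$ is the gradient of the Newtonian potential of $f_j$. Then $\Phi_j\in H^1(\Omega)\subset L^4(\Omega)$. Let $g_j$ represent the elementwise average of $\Phi_j$. We have $B_{*j}=Y_0^Tg_j$, so $U_{*j}=\Gamma g_j$. Since $\|g_j\|_4\le Ck^{-1/4}$, the second assertion follows from the first. ∎
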